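\documentclass[10pt,english,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Scrambling the Useful Data Against Brute-Force Attacks: Universal Bounds, Minimax Regret and Polynomial-Time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a curator who observes useful data and releases it while protecting a correlated secret from a guessing adversary. Hiding the data among a Poisson number of independent decoys, with mean $N$, is shown to be almost as private as \emph{any} mechanism that leaves at most $k$ candidates for the data: for every secret and every number of guesses, the success probability is larger by at most $\sqrt{k/N}$. With mutual information as the utility, we then determine the price of not knowing the secret. If an unaware curator may lose $\rho\geq1$ times as much utility as an informed one, its minimax excess guessing leakage, divided by half the size of the secret's alphabet, tends to $1/\rho-1/(3\rho^2)$ as the allowed loss grows. Finally, for a known distribution, a linear program of polynomial size yields a mechanism that retains a fraction $1-\delta$ of the required expected number of guesses and is within $2\log_2(1/\delta)+7$ bits of the optimal utility, for all alphabet sizes.
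\end{abstract}

\section{Introduction}

Released data can shorten an exhaustive search. A location trace suggests which employers to try first, and a public profile does the same for passwords. The party that releases the data is poorly placed to prevent this. It rarely has a reliable model of the secret, it may not know which secret will be targeted, and the alphabets are usually too large for an exhaustive design.

In the information-theoretic formulation, useful data $Y$ is correlated with a secret $X$, and a curator chooses a release $U$ that balances utility against leakage \cite{funnel}. Osia \emph{et al.} \cite{Osia} measure the leakage by the expected number of guesses that $U$ saves the adversary. They express the optimal trade-off as a linear program (LP), which requires the joint distribution and can have exponentially many variables. They ask for tractable mechanisms, mentioning deterministic ones, and for a treatment of curators who do not know the distribution.

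We address these questions when the curator observes $Y$, possibly along with other data. The starting point is that a brute-force adversary is sensitive only to the sorted values of its posterior. This symmetry limits what can be gained by choosing carefully which values of $Y$ to confuse with each other. Theorem~\ref{thm:univ} shows that a random choice, made by decoys or by hashing, is almost as private as any mechanism that localizes $Y$ a few bits more sharply. The error is additive, and the bound holds for all secrets at once and at every level of leakage.

The other two theorems use $I(Y;U)$ as the utility. Theorem~\ref{thm:regret} gives the minimax regret of a curator who knows nothing about the secret, exactly in the limit of a large allowed loss of utility. Theorem~\ref{thm:lp} assumes a known distribution and replaces the LP of \cite{Osia} by one of polynomial size. Its cost is a factor $1-\delta$ in the adversary's work and $2\log(1/\delta)+7$ bits of utility.

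The study of guessing goes back to \cite{Massey,Arikan}. The leakage of a given channel about its most exposed secret is considered in \cite{Kurri}, whereas we compare with the best mechanism for each secret. For mutual information leakage, \cite{RG} gives tractable schemes, one of which needs $p_{Y|X}$ but not $p_X$. Our building blocks are classical. Decoys appear as dummy locations \cite{Kido} and honeywords \cite{JR}, and their analysis is a form of channel resolvability \cite{HV}. Hashing is nearly optimal when the output must be almost uniform and independent of side information \cite{ILL,RW}, and it hides every function of a high-entropy input from a single guess \cite{DS}. Our second-moment calculation is that of the leftover hash lemma. A bound of the form $s+\sqrt{\beta s}$ appears in \cite{Barak}, and a loss of $2\log(1/\delta)$ bits is familiar from extractors \cite{RT}. The new step is to truncate along the posteriors of an arbitrary competing mechanism, which removes the need for entropy or near-independence assumptions. Related algorithms are known for sparse nonnegative systems with a fixed target \cite{BSZ} and for separable concave coverage \cite{BFF}. Guessing entropy is not separable and prescribes no target posterior.

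\textbf{Notations.} Logarithms are in base 2, $[n]\triangleq\{1,\ldots,n\}$ and $t_+\triangleq\max\{t,0\}$. Vectors are bold and are compared entrywise. The posterior of $X$ given $U=u$ is $\bp_{X|u}$. For $\bp\geq\mathbf 0$, the sum of the entries is $|\bp|$ and the $i$-th largest entry is $p_{(i)}$. Values of $Y$, of $U$ and of other conditioning variables that have probability zero are discarded.

\section{System model}
\subsection{Preliminaries}

Let $X$, $Y$ and $W$ be the secret, the useful data and the curator's observation. Their alphabets are finite, and $m\triangleq|\mathcal X|\geq2$. Throughout, \emph{$Y$ is a function of $W$}, which includes $W=Y$ and $W=(X,Y)$. A mechanism is a channel $p_{U|W}$, so that $(X,Y)-W-U$ is a Markov chain. The adversary knows the distribution and the mechanism, and sees only the release. We write $U$ for a competing release and $V$ for ours.

\subsection{Guessing}

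For $\bp\in\mathbb R_+^m$, let
\[
S_r(\bp)\triangleq\sum_{i\leq r}p_{(i)},\qquad H_G(\bp)\triangleq\sum_{i\leq m} i\,p_{(i)}.
\]
Then $S_r(X|U)\triangleq\E S_r(\bp_{X|U})$ is the best success probability with $r$ guesses, and $H_G(X|U)\triangleq\E H_G(\bp_{X|U})$ is the least expected number of guesses. Counting the occurrences of each $p_{(i)}$ gives
\begin{align}
H_G(\bp)&=|\bp|+\sum_{r=1}^{m-1}\big(|\bp|-S_r(\bp)\big)\label{eq:tails}\\
&=|\bp|+\Pi(\bp),\label{eq:pairs}
\end{align}
where $\Pi(\bp)\triangleq\sum_{x<x'}\min\{p_x,p_{x'}\}$. The function $S_r$ is convex, and both $S_r(\bp)$ and $|\bp|-S_r(\bp)$ are nondecreasing in $\bp$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
S_r(\bp)\leq S_r(\bp')+\sqrt r\,\|\bp-\bp'\|_2 .
\end{equation}

Following \cite{Osia}, the guessing leakage is $GL(X\to U)\triangleq H_G(X)-H_G(X|U)$, and the trade-off is
\begin{equation}\label{eq:t}
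t(\epsilon)\triangleq\max_{p_{U|W}:\ GL(X\to U)\leq\epsilon}I(Y;U),
\end{equation}
for $\epsilon\in[0,GL(X\to W)]$. The maximum is attained on a finite alphabet, and $t$ is concave \cite[Sec.~III]{Osia}. We call $H(Y|U)=H(Y)-I(Y;U)$ the \emph{utility loss}.

\subsection{Scramblers}

\begin{defn}
A channel from a finite random variable $A$ to a discrete $V$ is a \emph{scrambler} if $p(v|a)=\mu(v)\xi_a(v)$ for a pmf $\mu$ under which the weights $\xi_a$ are pairwise uncorrelated. The weights have mean one, and their variances are denoted by $\sigma_a^2$. The scrambler is \emph{independent} if the weights are mutually independent under $\mu$.
\end{defn}

We use two scramblers.

The \emph{$N$-crowd} releases the unordered multiset formed by $A$ and a Poisson($N$) number of independent samples from $p_A$. Let $\mu$ be the law of the samples alone. Their multiplicities $n_a$ are independent Poisson($Np(a)$) variables, and adding one copy of $a$ multiplies the pmf by $\xi_a=n_a/(Np(a))$. The crowd is therefore an independent scrambler with
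\begin{equation}\label{eq:crowd}
p(a)\sigma_a^2=1/N .
\end{equation}

The \emph{hash with lengths $\ell_a\in\{0,\ldots,L\}$} draws a function $h:\mathcal A\to\{0,1\}^L$ with uniform and pairwise independent values, such as a random affine map over $\mathbb F_2$. It releases $(h,B)$, where $B$ consists of the first $\ell_A$ bits of $h(A)$ followed by $L-\ell_A$ fresh uniform bits. Under $\mu$, let $B$ be uniform and independent of $h$. Then $\xi_a=2^{\ell_a}$ if $B$ and $h(a)$ agree in their first $\ell_a$ bits, and $\xi_a=0$ otherwise. This is a scrambler with $\sigma_a^2=2^{\ell_a}-1$. It is independent if $h$ is a uniformly random function.

\begin{Prop}\label{prop:util}
The $N$-crowd satisfies $H(A|V)\leq\log(N+1)$. The hash satisfies
\[
I(A;V)\geq\E\ell_A-\log\Big(1+\sum_ap(a)^2\sigma_a^2\Big).
\]
\end{Prop}
\begin{proof}
The crowd contains $A$ and has mean size $N+1$, so the first claim follows from Jensen's inequality. For the hash, $p(v)=\mu(v)M(v)$ with $M=\sum_ap(a)\xi_a$. Hence $I(A;V)=\E\ell_A-\E\log M(V)$. Now apply Jensen's inequality, using $\E M(V)=\E_\mu M^2=1+\sum_ap(a)^2\sigma_a^2$.
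\end{proof}

If $X-A-V$ is a Markov chain, then $p(x,v)=\mu(v)\hat p_x(v)$, where $\hat p_x\triangleq\sum_a\xi_ap(x,a)$. Thus, for every $\Phi$ that is homogeneous of degree one, such as $S_r$, $\Pi$ or $H_G$,
\begin{equation}\label{eq:hom}
\E\,\Phi(\bp_{X|V})=\E_\mu\Phi(\hat\bp).
\end{equation}

\section{Universal bounds for scramblers}

In this section, $V$ is the output of a scrambler applied to $Y$. The finite random variable $U$ has an arbitrary joint distribution with $(X,Y)$, so the competitor may even observe the secret. To each $u$ we attach a list $\mathcal L_u\subseteq\mathcal Y$ of candidates such that
\begin{equation}\label{eq:list}
\sum_{y\in\mathcal L_u}p(y)\sigma_y^2\leq\beta,
\end{equation}
and we set $z\triangleq\Pr\{Y\in\mathcal L_U\}$. If $z=1$, every $y$ belongs to some list, and consequently
\begin{equation}\label{eq:coll}
\sum_yp(y)^2\sigma_y^2\leq\beta .
\end{equation}
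For a scalar or vector function $\bg(y,u)$, define
\[
\hat\bg\triangleq\sum_{y,u}\xi_y\,p(y,u)\,\bg(y,u).
\]
Its mean under $\mu$ is $\E\bg\triangleq\E\bg(Y,U)$. The choice $\bg(y,u)=\bp_{X|y,u}$ gives the vector $\hat\bp$ in (\ref{eq:hom}).

\begin{lem}\label{lem:var}
If $\bg(y,u)=\mathbf 0$ whenever $y\notin\mathcal L_u$, then
\[
\E_\mu\|\hat\bg-\E\bg\|_2^2\leq\beta\,\E\max_y\ p(y|U)\|\bg(y,U)\|_2^2 .
\]
\end{lem}
\begin{proof}
Since the weights are uncorrelated, the left side equals $\sum_y\sigma_y^2p(y)^2\|\E[\bg|Y=y]\|_2^2$. By Jensen's inequality, this is at most
\[
\sum_up(u)\sum_{y\in\mathcal L_u}p(y)\sigma_y^2\cdot p(y|u)\|\bg(y,u)\|_2^2,
\]
and (\ref{eq:list}) completes the proof.
\end{proof}

\begin{thm}\label{thm:univ}
Under (\ref{eq:list}), the following hold for every secret $X$.
\begin{enumerate}[(a)]
\item For every $r\in[m]$,
\[
S_r(X|V)\leq S_r(X|U)+\sqrt{\beta S_r(X|U)}+1-z.
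\]
\item The difference $GL(X\to V)-GL(X\to U)$ is at most
\[
\frac{m-1}{2}\sqrt{\beta/2}+\frac m2(1-z^2).
\]
\item Let $z=1$ and let the scrambler be independent. If $\Psi$ is convex, permutation invariant and $1$-Lipschitz in total variation on the probability simplex, then
\[
\E\Psi(\bp_{X|V})\leq\E\Psi(\bp_{X|U})+\tfrac92\sqrt\beta .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Fix a rank $q\leq r$. Let $\theta_u$ be the $q$-th largest entry of $\bp_{X|u}$, let $\bar p_q\triangleq\E\theta_U$, and let $\mathbf t_u$ have entries $\min\{p(x|u),\theta_u\}$. Define
\[
g_x(y,u)\triangleq\ind\{y\in\mathcal L_u\}\,p(x|y,u)\min\Big\{1,\frac{\theta_u}{p(x|u)}\Big\}
\]
and $e_q\triangleq1-|\bg|$. Here and below, such a product is zero when the denominator vanishes. We have $p(y|u)g_x(y,u)\leq\theta_u$ and $|\bg|\leq1$, so $p(y|u)\|\bg(y,u)\|_2^2\leq\theta_u$. By Lemma~\ref{lem:var}, $\Delta_q\triangleq\|\hat\bg-\E\bg\|_2$ satisfies
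\begin{equation}\label{eq:Delta}
\E_\mu\Delta_q^2\leq\beta\bar p_q .
\end{equation}

The vector $\hat\bp-\hat\bg$ is nonnegative with sum $\hat e_q$. Hence, by (\ref{eq:lip}),
\[
S_r(\hat\bp)\leq\hat e_q+S_r(\E\bg)+\sqrt r\,\Delta_q .
\]
Without the indicator, the conditional mean of $\bg$ given $u$ would be $\mathbf t_u$. Therefore $S_r(\E\bg)\leq\E S_r(\mathbf t_U)$ and $\E e_q\leq1-\E|\mathbf t_U|+1-z$. The truncation changes only entries of rank less than $q$, so $1-|\mathbf t_u|+S_r(\mathbf t_u)=S_r(\bp_{X|u})$. Together these give
\begin{equation}\label{eq:master}
S_r(\hat\bp)\leq S_r(X|U)+1-z+(\hat e_q-\E e_q)+\sqrt r\,\Delta_q .
\end{equation}
Take $q=r$ and average over $\mu$. The claim follows from (\ref{eq:hom}), (\ref{eq:Delta}) and $r\bar p_r\leq S_r(X|U)$.

(b) Let $p'_u(x)\triangleq\Pr\{X=x,Y\in\mathcal L_u|U=u\}$ and $z_u\triangleq|\bp'_u|$. For $x\neq x'$, define
\[
g_{xx'}(y,u)\triangleq\ind\{y\in\mathcal L_u\}\,p(x|y,u)\min\Big\{1,\frac{p'_u(x')}{p'_u(x)}\Big\}.
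\]
Then $\hat g_{xx'}\leq\hat p_x$. Both $g_{xx'}$ and $g_{x'x}$ have mean $\E\min\{p'_U(x),p'_U(x')\}$, so $\mathbf d\triangleq(g_{xx'}-g_{x'x})_{x<x'}$ has mean zero. From $2\min\{a,b\}=a+b-|a-b|$, we obtain
\begin{equation}\label{eq:pairloss}
\E_\mu\Pi(\hat\bp)\geq\E\Pi(\bp'_U)-\tfrac12\E_\mu\|\hat{\mathbf d}\|_1 .
\end{equation}

Since $p(y|u)g_{xx'}\leq\min\{p'_u(x),p'_u(x')\}$ and $g_{xx'}\leq p(x|y,u)$,
\[
p(y|u)\|\mathbf d\|_2^2\leq\sum_xp(x|y,u)\sum_{x'\neq x}\min\{p'_u(x),p'_u(x')\}.
\]
The inner sum is at most $\min\{(m-1)p'_u(x),1-p'_u(x)\}\leq\frac{m-1}m$. Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:d}
\E_\mu\|\hat{\mathbf d}\|_1\leq\sqrt{\tbinom m2\beta\tfrac{m-1}{m}}=(m-1)\sqrt{\beta/2}.
\end{equation}

It remains to compare $\bp'_u$ with $\bp_{X|u}$. Let $n'(s)\leq n(s)\leq m$ count their respective entries larger than $s$. Integrating over $\{s>0:n(s)>0\}$, we have $\int n=1$, $\int n'=z_u$ and
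\begin{align*}
\Pi(\bp_{X|u})-\Pi(\bp'_u)&=\int\Big[\binom n2-\binom{n'}2\Big]\\
&\leq\frac m2\int\Big(n-\frac{n'^2}n\Big)\leq\frac m2(1-z_u^2).
\end{align*}
The last step is again the Cauchy--Schwarz inequality. As $\E z_U^2\geq z^2$, the claim follows from (\ref{eq:pairs}), (\ref{eq:hom}), (\ref{eq:pairloss}) and (\ref{eq:d}).

(c) The vector $\bar\bp=(\bar p_1,\ldots,\bar p_m)$ is the average sorted posterior of $U$. Thus $S_r(\bar\bp)=S_r(X|U)$ and $\Psi(\bar\bp)\leq\E\Psi(\bp_{X|U})$. Let
\[
\omega(v)\triangleq\max_{r\in[m]}\big[S_r(\bp_{X|v})-S_r(\bar\bp)\big]\geq0 .
\]
Move mass $\min\{\omega(v),1-\bar p_1\}$ from the smallest entries of $\bar\bp$ to its largest entry. The result has partial sums $\min\{1,S_r(\bar\bp)+\omega(v)\}$, so it majorizes $\bp_{X|v}$. A symmetric convex function is monotone under majorization, and hence $\Psi(\bp_{X|v})\leq\Psi(\bar\bp)+\omega(v)$. It suffices to prove $\E\omega(V)\leq\frac92\sqrt\beta$.

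Use (\ref{eq:master}) with $q$ the largest power of two not exceeding $r$. With $q$ ranging over the powers of two in $[m]$, (\ref{eq:hom}) gives
\begin{align*}
\E\omega(V)\leq{}&\E_\mu(1-|\hat\bp|)_++\E_\mu\max_q\sqrt{2q}\,\Delta_q\\
&+\E_\mu\max_q(\hat e_q-\E e_q).
\end{align*}
The first term is at most $\frac12\sqrt\beta$, since $|\hat\bp|$ has mean one and, by (\ref{eq:coll}), variance at most $\beta$. As $\bar\bp$ is nonincreasing, $\sum_qq\bar p_q\leq2$. The second term is therefore at most $(\sum_q2q\beta\bar p_q)^{1/2}\leq2\sqrt\beta$.

For the third term, $F_y(q)\triangleq\E[e_q|Y=y]$ lies in $[0,1]$ and is nondecreasing in $q$. Take auxiliary variables $\tau_y$, independent of the weights, with $\Pr\{\tau_y\leq q\}=F_y(q)$. Then
\[
\hat e_q-\E e_q=\E_\tau\sum_{y:\,\tau_y\leq q}p(y)(\xi_y-1).
\]
For fixed $\tau$, these are partial sums of independent centered variables, arranged in increasing order of $\tau_y$. Doob's $L^2$ inequality and (\ref{eq:coll}) bound their expected maximum by $2\sqrt\beta$. Averaging over $\tau$ completes the proof.
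\end{proof}

Part (c) covers every adversary whose gain lies in $[0,1]$ and whose set of options is invariant under relabeling the secret. An example is a guesser who decides how long to persist after seeing the release.

\begin{corr}\label{cor:crowd}
Suppose that each output of $U$ is compatible with at most $k$ values of $Y$. Then the $N$-crowd satisfies all parts of Theorem~\ref{thm:univ} with $z=1$ and $\beta=k/N$. In particular, for every $X$ and $r$,
\[
S_r(X|V)\leq S_r(X|U)+\sqrt{k/N}.
\]
\end{corr}
\begin{proof}
Let $\mathcal L_u$ be the support of $\bp_{Y|u}$, and use (\ref{eq:crowd}).
\end{proof}

The crowd needs samples from $p_Y$. A hash of fixed length needs no samples, and it also provides deterministic mechanisms.

\begin{corr}\label{cor:det}
Suppose that, for each $u$, the values of $Y$ compatible with $u$ have total prior probability at most $\beta2^{-\ell}$. Let $h$ be an $\ell$-bit hash function with uniform and pairwise independent values. For each $X$, with probability at least $1/2$ over $h$, the deterministic release $h(Y)$ satisfies
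\begin{align*}
I(Y;h(Y))&\geq\ell-4\log(1+\beta),\\
GL(X\to h(Y))&\leq GL(X\to U)+(m-1)\sqrt{2\beta}.
\end{align*}
\end{corr}
\begin{proof}
Condition (\ref{eq:list}) holds with $z=1$. By Proposition~\ref{prop:util} and (\ref{eq:coll}), the nonnegative quantity $\ell-I(Y;h(Y))$ has mean at most $\log(1+\beta)$ over $h$. The weights have mean one also for fixed $h$, so (\ref{eq:pairloss}) holds conditionally on $h$. Its nonnegative error term has mean at most $\frac{m-1}2\sqrt{\beta/2}$ by (\ref{eq:d}). Apply Markov's inequality to both quantities with the factor $4$.
\end{proof}

For a binary secret and $k=2$, Corollary~\ref{cor:crowd} bounds the excess guessing leakage by $1/\sqrt{4N}$. For large $N$ and $|\mathcal Y|\gg N$, no release with the crowd's guaranteed utility improves this worst-case bound by more than a factor of about $\sqrt2$.

\begin{Prop}\label{prop:tight}
Let $Y$ be uniform on $n$ points, and let $H(Y|V)\leq\log(N+1)$. There are a binary function $X$ of $Y$, and a release $U$ that is independent of $X$ and leaves at most two candidates for $Y$, such that
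\[
GL(X\to V)\geq\frac1{\sqrt{8(N+1)}}-\frac1{2\sqrt n}.
\]
\end{Prop}
\begin{proof}
Let $X=\chi(Y)$ for independent uniform signs $\chi(y)$. For fixed $\chi$,
\[
2\,GL(X\to V)=\E\Big|\sum_yp(y|V)\chi(y)\Big|-\Big|\frac1n\sum_y\chi(y)\Big|.
\]
The last term has mean at most $1/\sqrt n$. For every pmf $\mathbf q$, Khintchine's inequality \cite{Szarek} gives $\E_\chi|\sum_yq_y\chi(y)|\geq\|\mathbf q\|_2/\sqrt2$, and $\|\mathbf q\|_2\geq2^{-H(\mathbf q)/2}$. By Jensen's inequality, some $\chi$ satisfies the stated bound. Let $U$ be the unordered pair formed by $Y$ and a uniform point of the opposite sign, or let $U=Y$ if $\chi$ is constant. Its law does not depend on $X$.
\end{proof}

\section{The unaware curator}

A competitor constrained only by $I(Y;U)$ has another advantage. It can spend its utility loss on the values of $Y$ that need protection, and disclose the others. We now determine what this advantage is worth.

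\begin{defn}
Let $W=Y$. The \emph{regret} of $p_{V|Y}$ at utility loss $D$ is
\[
R_D(V)\triangleq\sup\ \frac2{|\mathcal X|}\big[GL(X\to V)-GL(X\to U)\big],
\]
where the supremum is over all finite alphabets $\mathcal X$, all $p_{X|Y}$, and all finite-output mechanisms $p_{U|Y}$ with $H(Y|U)\leq D$. The \emph{minimax regret} is
\[
R(D,\rho)\triangleq\sup_{p_Y}\ \inf_{p_{V|Y}:\ H(Y|V)\leq\rho D}R_D(V),
\]
where $p_Y$ ranges over all pmfs with finite support.
\end{defn}

The regret is at most one, since $GL(X\to V)\leq(m-1)/2$.

\begin{thm}\label{thm:regret}
Let $\phi(\rho)\triangleq\frac1\rho-\frac1{3\rho^2}$. As $D\to\infty$, uniformly in $\rho\geq1$,
\begin{equation}\label{eq:regret}
R(D,\rho)=\phi(\rho)+O\Big(\frac{\log D}D\Big).
\end{equation}
Moreover, for all $D,\beta>0$ and $\rho\geq1$, an $N$-crowd with a random $N$, whose law depends only on $(D,\rho,\beta)$, achieves
\begin{equation}\label{eq:ach}
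\begin{aligned}
H(Y|V)&\leq\rho D+\log(1+1/\beta),\\
R_D(V)&\leq\phi(\rho)+\sqrt{\beta/2}.
\end{aligned}
\end{equation}
The last bound also holds against competitors that observe $X$.
\end{thm}

\begin{proof}
Let $z_0\triangleq1-1/\rho$, let $Z$ be uniform on $[z_0,1]$, and put
\[
\alpha\triangleq\E Z^2-z_0^2=\frac1\rho-\frac2{3\rho^2}\in(0,1).
\]
Direct calculation gives
\begin{equation}\label{eq:alpha}
\E(1-Z)^2+\alpha=\phi(\rho)=1-z_0^2-\alpha .
\end{equation}

\emph{Achievability.} Let $\Lambda\triangleq\rho D/\alpha$ and $\kappa\triangleq\Lambda(Z^2-z_0^2)$, so that $\E\kappa=\rho D$. The curator draws $Z$ independently of the data, and releases $N=\lfloor2^\kappa\rfloor/\beta$ together with an $N$-crowd. By Proposition~\ref{prop:util}, $H(Y|V)\leq\E\log(1+2^\kappa/\beta)$, which gives the first bound in (\ref{eq:ach}).

Fix a competitor $U$, and let $F$ be the distribution function of $\log(1/p(Y|U))$. Then $\int_0^\infty(1-F)\leq D$. Given $\kappa$, the lists $\mathcal L_u=\{y:p(y|u)\geq2^{-\kappa}\}$ have at most $\lfloor2^\kappa\rfloor$ elements. They satisfy (\ref{eq:list}) with $z=F(\kappa)$. By Theorem~\ref{thm:univ}(b), the normalized excess leakage is at most $\E[1-F(\kappa)^2]+\sqrt{\beta/2}$.

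From $(F(\kappa)-Z)^2\geq0$, we have
\[
1-F(\kappa)^2\leq(1-Z)^2+2Z\big(1-F(\kappa)\big).
\]
The density of $Z$ is $\rho$, and $d\kappa=2\Lambda Z\,dZ$. Hence
\[
\E\big[2Z(1-F(\kappa))\big]\leq\frac\rho\Lambda\int_0^\infty(1-F)\leq\alpha .
\]
With (\ref{eq:alpha}), this proves (\ref{eq:ach}). The argument did not use the Markov chain $X-Y-U$.

For large $D$, take $\beta=D^{-2}$ and $\eta=\log(1+D^2)/D$. Replace the release by $Y$, marked as such, with probability $\eta$. The utility loss becomes at most $(1-\eta)(\rho+\eta)D\leq\rho D$, and the regret is at most $\phi(\rho)+1/D+\eta$. This is the upper bound in (\ref{eq:regret}).

\emph{Converse.} Let $n=\lceil D\rceil$, $D'=D-\log n$ and $\Lambda'=\rho D'/\alpha$. For $i\in\{0,\ldots,n-1\}$, define
\[
j_i\triangleq\big\lfloor\Lambda'\big((i/n)^2-z_0^2\big)_+\big\rfloor .
\]
Their average is at most $\Lambda'\int_{z_0}^1(s^2-z_0^2)\,ds=\Lambda'\alpha/\rho=D'$. Let $L=\lceil\Lambda'\rceil$, let $\mathcal X=\mathcal Y=\{0,\ldots,n-1\}\times\{0,1\}^L$, and let $Y$ be uniform. Thus $m=n2^L$.

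Each permutation $\pi$ of $\mathcal Y$ defines a secret and a competitor. Write $\pi(Y)=(T,B)$. The secret is $X=(T,B')$, where $B'$ keeps the first $j_T$ bits of $B$ and has fresh uniform bits elsewhere. The string $U$ keeps the last $L-j_T$ bits of $B$ and has fresh uniform bits elsewhere. Given $T$, the pair $(B',U)$ is uniform. Therefore $X$ is uniform and independent of $U$, and
\[
H_G(X|U)\geq m/2,\qquad H(Y|U)=\log n+\E j_T\leq D .
\]

Now take any $V$ with $H(Y|V)\leq\rho D$, and put $K\triangleq\log(1/p(Y|V))$. Let the adversary first try all $x$ with $p(x|V)\geq2^{-L}$, of which there are at most $2^L$. It then tries the other values in increasing order of their first coordinate. Since
\[
p(X|V)\geq p(Y|V)\,p(X|Y)=2^{j_T-K-L},
\]
the first phase succeeds whenever $K\leq j_T$. In every case, $(T+2)2^L$ guesses suffice. Thus
\[
\frac{H_G(X|V)}m\leq\frac2n+\E\Big[\frac Tn\ind\{K>j_T\}\Big].
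\]

Average this bound over a uniform $\pi$, which makes $T$ uniform and independent of $(Y,V)$. The event $K>j_T$ implies $T/n<\zeta$, where $\zeta\triangleq(z_0^2+(K+1)/\Lambda')^{1/2}$. Given $K$, the last expectation is therefore at most
\[
\int_0^{\min\{1,\zeta+1/n\}}s\,ds\leq\frac{\zeta^2}2+\frac1n .
\]
As $\E K\leq\rho D$, some $\pi$ satisfies
\begin{align*}
\frac2mH_G(X|V)&\leq z_0^2+\frac{\rho D+1}{\Lambda'}+\frac6n\\
&\leq z_0^2+\alpha+\frac{1+\log n}{D'}+\frac6n .
\end{align*}
By (\ref{eq:alpha}), $R_D(V)\geq\phi(\rho)-O(\log D/D)$.
\end{proof}

\begin{Rem}
The converse lets the curator know $p_Y$, whereas the crowd only samples from it. The number of samples can be exponential in $\rho D$. There is also a guarantee in which $m$ does not appear. Draw $\kappa$ uniformly from $[0,2\rho D]$. The bound on the utility loss is unchanged and $\E[1-F(\kappa)]\leq1/(2\rho)$. By Theorem~\ref{thm:univ}(a), for all $X$, all $r$ and all $U$ with $H(Y|U)\leq D$,
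\[
S_r(X|V)\leq S_r(X|U)+\frac1{2\rho}+\sqrt\beta .
\]
\end{Rem}

\section{Utility-privacy trade-off}

The error in Theorem~\ref{thm:univ}(b) is proportional to $m$, which may be much larger than $H_G(X|U)$. For the plain crowd, it cannot be replaced by a small relative error. To see this, let $Y$ be uniform on $n$ points, with $n$ a multiple of $k$. Suppose that $k$ points have secrets uniform on disjoint sets of size $M$, and that all others share one constant secret. A partition into blocks of size $k$ that keeps the special points together has $H_G(X|U)\geq k^2M/(2n)$. Against the $N$-crowd, trying the constant first gives $H_G(X|V)\leq1+\frac{kM}n(1+\frac{Nk}n)$. For $M\gg n\gg Nk$, these bounds differ by a factor of about $k/2$.

An informed curator can repair this by releasing a short label before scrambling. The label describes the shape of the sorted posterior without saying which secret has which rank. Polynomially many labels then take the place of the $m!$ rank partitions of \cite{Osia}.

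Let $d\triangleq\lceil\log m\rceil$, and let $\mathcal C$ be the set of nondecreasing sequences $c=(c_0,\ldots,c_{d-1})$ with entries in $\{0,\ldots,2d\}$. Then $|\mathcal C|=\binom{3d}d\leq8m^3$. For $r\in[m-1]$, put
\[
s_r(c)\triangleq2^{-c_{\lfloor\log r\rfloor}}.
\]
The first variable of the LP is a channel $p_{J,C|W}$, where $C\in\mathcal C$ is the label and $J\in\{0,\ldots,2d\}$ plays the role of the number of withheld bits. Let $A\triangleq(Y,J)$, with values $a=(y,j)$. The probabilities $p(x,a,c)$, $p(a,c)$ and $p(c)$ are linear in this channel. The other variables are $f_r(x,a,c)\geq0$ and $\theta_r(c)\geq0$, for $r\in[m-1]$. With
\[
\Gamma\triangleq1+\sum_{r,c}\Big(\sum_{x,a}f_r(x,a,c)-r\theta_r(c)\Big),
\]
let $\lambda(\epsilon)$ be the minimum of $\E J$ subject to
\begin{align}
f_r(x,a,c)&\leq p(x,a,c),\label{L1}\\
f_r(x,a,c)&\leq2^js_r(c)\,p(a,c),\label{L2}\\
\textstyle\sum_af_r(x,a,c)&\leq\theta_r(c),\label{L3}\\
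\textstyle\sum_{r,c}r\theta_r(c)&\leq\Gamma,\label{L4}\\
\textstyle\sum_{r,c}rs_r(c)p(c)&\leq8\Gamma,\label{L5}\\
\Gamma&\geq H_G(X)-\epsilon.\label{L6}
\end{align}
This LP has $O(|\mathcal W|m^5\log m)$ variables and constraints.

\begin{thm}\label{thm:lp}
Let $Y$ be a function of $W$, let $p_{X,Y,W}$ be known, and let $\delta\in(0,1)$. The LP above is feasible, and any optimal solution yields a mechanism $V$ with
\begin{align*}
H_G(X|V)&\geq(1-\delta)\big(H_G(X)-\epsilon\big),\\
I(Y;V)&\geq t(\epsilon)-2\log(1/\delta)-7 .
\end{align*}
For rational $p_{X,Y,W}$, $\epsilon$ and $\delta$, the mechanism is constructed in time polynomial in the input length, and sampled in expected polynomial time.
\end{thm}

\begin{proof}
\emph{Relaxation.} We first show that
\begin{equation}\label{eq:relax}
\lambda(\epsilon)\leq H(Y)-t(\epsilon)+1 .
\end{equation}
Let $U$ attain (\ref{eq:t}), and let $q_{u,i}$ be the $i$-th largest entry of $\bp_{X|u}$. Set $C=c(U)$ and $J=j(Y,U)$, where
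\begin{align*}
c_i(u)&\triangleq\min\big\{2d,\lfloor\log(1/q_{u,2^i+1})\rfloor\big\},\\
j(y,u)&\triangleq\min\big\{2d,\lceil\log(1/p(y|u))\rceil\big\}.
\end{align*}
Here $\log(1/0)=\infty$, and $2^i+1\leq m$ for $i<d$. Since $Y$ is a function of $W$, the pair $(J,C)$ is the output of a channel from $W$. Also, $\E J\leq H(Y|U)+1$. For $i=\lfloor\log r\rfloor$ we have $\lceil r/2\rceil\leq2^i\leq r$, and therefore
\begin{equation}\label{eq:env}
q_{u,r+1}\leq s_r(c(u))\leq2q_{u,\lceil r/2\rceil+1}+m^{-2}.
\end{equation}

Define $\theta_r(c)\triangleq\E[q_{U,r+1}\ind\{C=c\}]$ and
\[
f_r(x,a,c)\triangleq\sum_{\substack{u:\ c(u)=c,\\ j(y,u)=j}}p(x,y,u)\min\Big\{1,\frac{q_{u,r+1}}{p(x|u)}\Big\}.
\]
Constraints (\ref{L1}) and (\ref{L3}) are immediate. By (\ref{eq:env}), each summand is at most $\min\{p(u)s_r(c),p(y,u)\}$. Either $2^jp(y|u)\geq1$, or $j=2d$ and $2^js_r(c)\geq1$. In both cases the summand is at most $2^js_r(c)p(y,u)$, which gives (\ref{L2}).

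Next,
\[
\sum_x\min\{p(x|u),q_{u,r+1}\}-rq_{u,r+1}=1-S_r(\bp_{X|u}).
\]
Hence $\Gamma=H_G(X|U)$ by (\ref{eq:tails}), and (\ref{L6}) holds. The left side of (\ref{L4}) is $\E\sum_rrq_{U,r+1}=\Gamma-1$. By (\ref{eq:env}), the left side of (\ref{L5}) is at most
\[
2\,\E\sum_{i=1}^{m-1}(4i-1)q_{U,i+1}+\frac12\leq8(\Gamma-1)+\frac12 .
\]
The solution is thus feasible, and (\ref{eq:relax}) follows.

\emph{Rounding.} Take an optimal solution and put $\beta=\delta^2/16$. The curator draws $(J,C)$ given $W$. It releases $C=c$ together with a hash of $A$ with lengths
\[
\ell_{a,c}\triangleq\Big\lfloor\log\Big(1+\frac{\beta2^{-j}}{p(a|c)}\Big)\Big\rfloor .
\]
Given $c$, the variances of this scrambler satisfy
\begin{equation}\label{eq:sig}
p(a|c)\,\sigma_{a,c}^2\leq\beta2^{-j}.
\end{equation}
Moreover, $\ell_{a,c}\geq\log(\beta/p(a|c))-j-1$. Proposition~\ref{prop:util}, applied for each $c$, gives
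\[
H(Y|V)\leq H(A|V)\leq\lambda(\epsilon)+1+\log(1+1/\beta).
\]
Since $1+1/\beta\leq17/\delta^2$ and $2+\log17<7$, the utility bound follows from (\ref{eq:relax}).

For privacy, fix $c$ and $r$, and consider the vectors
\[
\hat\bp_c\triangleq\sum_a\xi_ap(\cdot,a,c),\qquad
\hat{\mathbf f}_{r,c}\triangleq\sum_a\xi_af_r(\cdot,a,c).
\]
By (\ref{L1}), $\hat{\mathbf f}_{r,c}\leq\hat\bp_c$. By (\ref{L3}), the entries of the mean $\mathbf f_{r,c}\triangleq\E_\mu\hat{\mathbf f}_{r,c}$ are at most $\theta_r(c)$. By (\ref{L2}) and (\ref{eq:sig}),
\begin{align*}
\E_\mu\|\hat{\mathbf f}_{r,c}-\mathbf f_{r,c}\|_2^2&=\sum_{x,a}\sigma_{a,c}^2f_r(x,a,c)^2\\
&\leq\beta s_r(c)p(c)|\mathbf f_{r,c}| .
\end{align*}
The monotonicity of $|\cdot|-S_r(\cdot)$ and (\ref{eq:lip}) now give
\begin{align*}
\E_\mu\big[|\hat\bp_c|-S_r(\hat\bp_c)\big]\geq{}&|\mathbf f_{r,c}|-r\theta_r(c)\\
&-\sqrt{\beta\,rs_r(c)p(c)\,|\mathbf f_{r,c}|}.
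\end{align*}
Sum over $r$ and $c$, and use (\ref{eq:tails}) and (\ref{eq:hom}). By (\ref{L4}), $\sum_{r,c}|\mathbf f_{r,c}|\leq2\Gamma$. The Cauchy--Schwarz inequality and (\ref{L5}) then yield
\[
H_G(X|V)\geq\Gamma-\sqrt{\beta\cdot8\Gamma\cdot2\Gamma}=(1-\delta)\Gamma,
\]
and (\ref{L6}) gives the privacy bound.

Finally, an optimal solution of polynomial bit length can be found in polynomial time. The lengths $\ell_{a,c}$ are then polynomially bounded, and so is the size of an affine hash function over $\mathbb F_2$.
\end{proof}

Either requirement can be met exactly, at the following cost.

\begin{corr}
Under the assumptions of Theorem~\ref{thm:lp}, the following are achievable in polynomial time.
\begin{enumerate}[(a)]
\item If $\epsilon>0$ and $\eta\in(0,1)$ is rational, then $GL(X\to V)\leq\epsilon$ and
\[
I(Y;V)\geq(1-\eta)t(\epsilon)-2\log\frac{H_G(X)}{\eta\epsilon}-7 .
\]
\item If $H(Y)-t(\epsilon)\geq(2\log(1/\delta)+7)/\delta$, then $I(Y;V)\geq t(\epsilon)$ and
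\[
H_G(X|V)\geq(1-\delta)^2\big(H_G(X)-\epsilon\big).
\]
\end{enumerate}
\end{corr}
\begin{proof}
For (a), apply Theorem~\ref{thm:lp} with budget $(1-\eta)\epsilon$ and $\delta=\eta\epsilon/H_G(X)$. Concavity gives $t((1-\eta)\epsilon)\geq(1-\eta)t(\epsilon)$. For (b), replace the release of Theorem~\ref{thm:lp} by $Y$, marked as such, with probability $\delta$. The utility loss is then at most $(1-\delta)(1+\delta)(H(Y)-t(\epsilon))$, and at least a fraction $1-\delta$ of the guessing entropy remains.
\end{proof}

\section{Numerical Results}

The following figures are evaluations of the bounds above. Suppose that $Y$ is one of $2^{30}$ equally likely check-in traces. Suppose also that an informed curator can release at most ten candidate traces while holding an attacker with a given number of trials to a success rate of $1\%$. By Corollary~\ref{cor:crowd} and Theorem~\ref{thm:univ}(a), an $N$-crowd with $N=10^3$ holds such an attacker to $2\%$, and it retains at least $20$ bits of utility. With $N=10^5$, the figures are $1.1\%$ and $13$ bits. The same crowd has this guarantee for every secret that admits such an informed mechanism, even if each secret calls for a different one.

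Against competitors limited only in their average utility loss, the limiting minimax regrets at $\rho=1,2,4$ and $10$ are approximately $0.667$, $0.417$, $0.229$ and $0.097$. For a known distribution, Theorem~\ref{thm:lp} retains three quarters of the required number of guesses within $11$ bits of the optimal utility. These bounds are intended for large alphabets. For very small ones, the exact LP of \cite{Osia} is preferable.

\section{Conclusions and future work}

For a curator who observes the useful data, we separated two uses of knowledge about the secret. Knowing which values to confuse is worth only a bounded number of bits at a fixed additive error in the success probability, since a random choice does almost as well for all secrets. Knowing how much protection each value needs is worth more, and its value is the limiting minimax regret $1/\rho-1/(3\rho^2)$. For a known distribution, an LP of polynomial size approximates the trade-off with a relative error in the guessing entropy and a utility gap that does not depend on the alphabets.

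Our proofs do not cover a curator who sees only a noisy version of $Y$, or an adversary with side information. We also have not determined the minimax regret at small $D$, or whether the loss in Theorem~\ref{thm:lp} is necessary for polynomial-time algorithms.

\end{document}
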